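# Riemannian Linear Optimization Is Harder than Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free methods rest on the premise that linear optimization over the feasible set is cheaper than projection. Hu, Wang and Abernethy (2023) brought these methods to online learning on Hadamard manifolds and asked whether their linear optimization oracle can be implemented efficiently. We show that in general it cannot, and we determine how well it can be approximated. Our query lower bounds hold for randomized algorithms that can minimize any geodesically convex function over the set at unit cost. In hyperbolic space, for sets within distance $D$ of the base point, the best efficient approximation ratio is exactly $\tanh(D)/D$. Beating it takes exponentially many calls in the dimension. When the curvature may vary in $[-1,0]$, no constant ratio is attainable. If the optimum is at least $\gamma D$, with $\gamma$ small, polynomially many projections find value $\gamma^{3/2}/2$, whereas value $14\gamma^{3/2}$ can require exponentially many calls. Finally, the oracle is NP-hard over a Loewner interval of positive definite matrices, the standard example in which it was believed to have a closed form.

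## 1 Introduction

In online geodesically convex (gsc-convex) optimization, a learner picks points $x_t$ in a gsc-convex subset $\mathcal K$ of a manifold and is judged by

$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(x_t)-\min_{z\in\mathcal K}\sum_{t=1}^T f_t(z).$$

Gradient descent stays feasible by projecting onto $\mathcal K$. To avoid this step, Hu, Wang and Abernethy (2023) use either a separation oracle or a *linear optimization oracle* (LOO). Given $x\in\mathcal K$ and a unit tangent vector $g$ at $x$, the LOO solves, up to a sign convention,

$$\mathrm{OPT}=\max_{z\in\mathcal K}\ell(z),\qquad \ell(z)=\langle g,\mathrm{Exp}_x^{-1}z\rangle. \tag{1}$$

With $O(T)$ LOO calls, they obtain regret $O(T^{3/4})$ for gsc-convex losses and $O(T^{2/3}\log T)$ for strongly gsc-convex losses.

These bounds yield efficient algorithms only if (1) is tractable. The function $\ell$ is in general not gsc-concave, and their conclusion leaves its efficient optimization as an open problem. Their tractable examples come from a formula of Weber and Sra (2022) for intervals $\{Z:L\preceq Z\preceq U\}$ of positive definite matrices.

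We answer the question in the negative. Table 1 lists the results, for $\mathcal K$ contained in the ball of radius $D$ about $x$ and with $\zeta(D)=D\coth D$.

**Table 1.** Objective values for problem (1). The second row assumes $\mathrm{OPT}\ge\gamma D$ and $\gamma\le\min\{1/5,D^2\}$.

| Setting | Polynomially many calls | Intractable |
|---|---|---|
| Hyperbolic space | $\mathrm{OPT}/\zeta(D)-\epsilon$, Thm. 1 | $(1+\epsilon)\mathrm{OPT}/\zeta(D)$, Thm. 2 |
| Curvature in $[-1,0]$ | $\gamma^{3/2}/2$, Thm. 3 | $14\gamma^{3/2}$, Thm. 4 |
| Explicit interval of $n\times n$ matrices | n/a | $\mathrm{OPT}-n^{-39}$, Thm. 5 |

In more detail:

- In hyperbolic space, the function $\zeta$ that appears in Riemannian regret bounds is also the exact approximation threshold of the LOO.
- With variable curvature the threshold has exponent $3/2$. This already happens on $\mathbb H^n\times\mathbb R$ and on positive definite matrices, for well-rounded sets of any fixed radius.
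- Over matrix intervals, where separation is an eigenvector computation, the LOO is NP-hard. A $2\times2$ example also refutes the closed form unconditionally.

The proofs face two main difficulties.

First, the query lower bounds must hide a good point from every convex minimization problem at once. For the exponent $3/2$, we need a convex set that follows a level surface of $\ell$ along a cone of geodesics and bends away from it cubically inside the cone. We construct an explicit gsc-convex function whose epigraph does this.

Second, a matrix interval has only two constraints, so a combinatorial problem cannot be written into it one constraint at a time. We use the linear term of the matrix logarithm to confine the maximizer to a neighborhood of one face. On that face, the quadratic term encodes Max-Cut.

## 2 Related Work

### 2.1 Optimization Oracles in Euclidean Space

**Regret and oracle cost.** LOO-based online learning began with Hazan and Kale (2012), and Hu et al. (2023) build on Garber and Kretzu (2022). The rate $T^{3/4}$ is now known to be optimal in high dimension with a constant number of calls per round (Weibel et al., 2026; Sinha, 2026). Those results count calls, whereas we study the cost of one call. In Euclidean space, linear optimization reduces to separation in polynomial time (Grötschel et al., 1988), and one projection solves it to any prescribed accuracy (Woodstock, 2025). Our results show that both reductions fail on Hadamard manifolds.

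**Non-convex problems.** Brieden et al. (1998) proved randomized query lower bounds for norm maximization. We borrow from that setting the device of a ball with a hidden spike. Quadratic optimization is NP-hard over Grassmannians (Lai, Lim and Ye, 2025) and Stiefel manifolds (Lai, Lim and Tang, 2025). We need hardness for the much smaller class of quadratics $\operatorname{tr}(QW^2)$, and prove it directly.

### 2.2 Optimization Oracles on Manifolds

**Linear optimization.** Weber and Sra (2022) introduced Riemannian Frank–Wolfe, which in particular approximates a projection by LOO calls. Their formula for intervals is also used by Bergmann et al. (2024). Scieur et al. (2023) study Frank–Wolfe over strongly convex sets such as small balls. We know of no earlier published lower bound for (1).

**Lower bounds and cutting planes.** Criscitiello and Boumal (2022, 2023) and Criscitiello (2026) show that negative curvature raises the first-order complexity of gsc-convex minimization. In our model such a minimization costs a single call. The use of the ellipsoid method in Klein coordinates, behind Theorem 1, follows Criscitiello, Martínez-Rubio and Boumal (2023).

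## 3 Preliminaries and Assumptions

**Hadamard manifolds.** Let $\mathcal M$ be a Hadamard manifold with distance $d$ and closed balls $\mathbb B_x(r)$. We use the following standard facts (Bridson and Haefliger, 1999; Lee, 2018). The distance is jointly convex along pairs of geodesics, $\mathrm{Exp}_x^{-1}$ is $1$-Lipschitz, and $\nabla^2\frac12d(y,\cdot)^2\succeq I$.

If the curvature is at least $-1$, then $t=d(x,\cdot)$ satisfies

$$\nabla^2t\preceq\coth t\,(I-\nabla t\otimes\nabla t) \tag{2}$$

away from $x$. Equality holds in the hyperbolic space $\mathbb H^n$ of curvature $-1$. Under the same curvature bound, for $y=\mathrm{Exp}_x(\tau g)$ with $\tau>0$ and $t=d(x,z)$,

$$t^2\le d(y,z)^2-\tau^2+2\tau\ell(z)\le\zeta(\tau)t^2. \tag{3}$$

The right inequality is Lemma 5 of Zhang and Sra (2016). Other curvature bounds follow by rescaling.

**Klein coordinates.** Fix $o\in\mathbb H^n$ and an orthonormal basis $e_1,\dots,e_n$ at $o$. For $h\in\mathbb H^n$, let $t=d(o,h)$ and let $\theta$ be the angle between $\mathrm{Exp}_o^{-1}h$ and $e_1$. The map

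$$k(h)=\frac{\tanh t}{t}\,\mathrm{Exp}_o^{-1}h=(k_1,k_\perp)\in\mathbb R\times\mathbb R^{n-1}$$

sends $\mathbb H^n$ onto the open unit ball and sends geodesics to straight segments. We have $k_1=\tanh t\cos\theta$ and $\|k_\perp\|=\tanh t\sin\theta$. The function $X=\sinh t\cos\theta$ is a coordinate of the hyperboloid model, so $\nabla^2X=X\cdot I$.

**Assumption 1.** The set $\mathcal K$ is compact and gsc-convex, with $x\in\mathcal K\subseteq\mathbb B_x(D)$. The algorithm knows $\mathcal M$, $x$, $g$ and $D$.

**Definition 1.** An instance is *well rounded* if $\mathbb B_p(D/4)\subseteq\mathcal K$ for a point $p$ known to the algorithm.

Such an instance satisfies the two-ball assumption of Hu et al. (2023) with $R/r=8$.

**Definition 2.** A *convex oracle* for $\mathcal K$ receives any gsc-convex $f:\mathcal M\to\mathbb R$ and returns a minimizer of $f$ over $\mathcal K$. Its rule for breaking ties is part of the instance.

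The query $d(y,\cdot)$ returns the projection of $y$, which also answers membership and separation queries at $y$. Proximal steps and minimization of Busemann functions are single calls too. We do not restrict computation between calls.

## 4 Warm-up: Hiding a Point from Convex Minimization

A local minimizer of a convex problem is global. So if we enlarge a set without changing it near a minimizer, that minimizer remains a correct answer. We will find many enlargements of one set such that each answer rules out very few of them.

**Definition 3.** Let $\mathcal K_0\subseteq\mathcal K_u$ be compact gsc-convex sets, where $u$ ranges over a finite set. The family is *$\delta$-hidden* if the following holds for every gsc-convex $f$. Each minimizer of $f$ over $\mathcal K_0$ also minimizes $f$ over $\mathcal K_u$, for all but a $\delta$ fraction of the $u$.

**Lemma 1.** (Proof in Appendix A.1) *Consider a $\delta$-hidden family and a randomized algorithm making at most $N$ calls. For some $u$ and some convex oracle for $\mathcal K_u$, its output lies in $\mathcal K_u\setminus\mathcal K_0$ with probability at most $(N+1)\delta$.*

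Both of our families come from one Euclidean family. For $n\ge2$ and $\rho\in(0,1)$, set

$$\mathcal U=\Big\{\pm\tfrac1{\sqrt{n-1}}\Big\}^{n-1},\qquad P_0=\{w\in\mathbb R^{n-1}:\|w\|\le\rho\},\qquad P_u=\operatorname{conv}(P_0\cup\{u\}).$$

**Lemma 2.** (Proof in Appendix A.2) *Fix $w\in\mathbb R^{n-1}$. For all but an $e^{-(n-1)\rho^2/2}$ fraction of $u\in\mathcal U$, the Euclidean distance functions to $P_u$ and $P_0$ agree on a neighborhood of $w$.*

It remains to make $\ell$ large at the tips of the spikes and small on $\mathcal K_0$. In Euclidean space this is impossible, since $-\ell$ is itself a legal query. Under negative curvature, the barycenter of the tips can have a much smaller value than any one tip.

## 5 Riemannian Linear Optimization with a Convex Oracle

We begin with $\mathbb H^n$, in Klein coordinates with $o=x$ and $e_1=g$. There $\ell=\zeta(t)k_1$, and maximizing $k_1$ is a Euclidean convex problem.

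**Theorem 1.** (Proof in Appendix B.1) *Let $\mathcal K\subseteq\mathbb H^n$ satisfy Assumption 1 and contain a ball of known radius $r$. Let $\epsilon\in(0,1)$. With $O\big(n^2\log\frac{2\cosh^2D}{r\epsilon}\big)$ separation calls, one can find $z\in\mathcal K$ with*

$$\ell(z)\ge\tanh\ell(z)\ge\mathrm{OPT}/\zeta(D)-\epsilon.$$

Even a convex oracle cannot improve on this.

**Theorem 2.** (Proof in Appendix B.2) *Let $n\ge2$, $D>0$, $\gamma\in(0,1]$ and $\rho\in(0,1)$. For every randomized algorithm making at most $N$ convex oracle calls, there is a well-rounded instance in $\mathbb H^n$ with $\mathrm{OPT}=\gamma D$ on which its output $z$ satisfies*

$$\Pr\big[z\in\mathcal K,\ \tanh\ell(z)>\mathrm{OPT}/\zeta(D)+\rho\big]\le(N+1)e^{-(n-1)\rho^2/2}.$$

*In particular, for $\epsilon\in(0,1]$, guaranteeing value $(1+\epsilon)\mathrm{OPT}/\zeta(D)$ with probability $1/2$ requires*

$$N+1\ge\tfrac12\exp\big((n-1)\epsilon^3\tanh^2(D)/72\big).$$

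Since $\zeta(D)>1$, the exact LOO is exponentially hard at every fixed radius, however small.

A general manifold has no coordinates in which all geodesics are straight. We replace $k_1$ by a concave minorant of $\ell$. For $\tau>0$ and $y=\mathrm{Exp}_x(\tau g)$, let

$$\phi_\tau(z)=\frac1\tau\Big(\frac{\tau^2-d(y,z)^2}{2}+\log\cosh d(x,z)\Big).$$

**Lemma 3.** (Proof in Appendix B.3) *If the curvature lies in $[-1,0]$, then $\phi_\tau$ is gsc-concave on $\mathcal M$. With $t=d(x,z)$,*

$$0\le\ell(z)-\phi_\tau(z)\le\frac{\tau t^2}{6}+\frac{t^4}{12\tau}.$$

**Theorem 3.** (Proof in Appendix B.4) *Under Assumption 1, let the curvature lie in $[-1,0]$ and let $\mathrm{OPT}\ge\gamma D$ for a known $\gamma>0$. Put $\tau=\min\{\sqrt\gamma,D\}$. One convex oracle call finds $z\in\mathcal K$ with $\ell(z)\ge\frac34\gamma\tau$. With $\lceil144\,\zeta(2D)D^4/(\gamma^2\tau^4)\rceil$ projections, one can find $z\in\mathcal K$ with $\ell(z)\ge\frac12\gamma\tau$.*

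The exponent $3/2$ comes from balancing a gain of $\gamma\tau$ against an error of order $\tau^3$. The next function shows that this error is unavoidable. It agrees with $t\cos\theta$ on the cone $\theta=\pi/3$ and exceeds it by at least a cubic term inside.

**Lemma 4.** (Proof in Appendix B.5) *The function $F=\frac t2+(\cos\theta-\frac12)_+\sinh t$ is gsc-convex on $\mathbb H^n$, and*

$$F\ge t\cos\theta+(\cos\theta-\tfrac12)_+\,t^3/6.$$

**Theorem 4.** (Proof in Appendix B.6) *Let $\mathcal M=\mathcal N\times\mathbb R$, where the Hadamard manifold $\mathcal N$ contains a totally geodesic copy of $\mathbb H^n$ with $n\ge2$. Let $D>0$ and $\gamma\in(0,1/5]$. For every randomized algorithm making at most $N$ convex oracle calls, there is a well-rounded instance with $\mathrm{OPT}\ge\gamma D$ on which its output $z$ satisfies*

$$\Pr\big[z\in\mathcal K,\ \ell(z)\ge14\gamma^{3/2}\big]\le(N+1)e^{-(n-1)\gamma/2}.$$

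For $\mathcal N=\mathbb H^n$ and $\gamma\le D^2$, this matches Theorem 3 up to an absolute constant. Taking $\gamma$ to be a large multiple of $(\log n)/n$ shows that polynomially many calls can guarantee only an $O\big(D^{-1}\sqrt{(\log n)/n}\big)$ fraction of OPT.

**Remark 1.** Give the positive definite matrices of order $n+1$ the metric $\operatorname{tr}(Z^{-1}AZ^{-1}B)$. This manifold has curvature in $[-1/2,0]$ and is the product of its determinant-one part with $\mathbb R$. The matrices

$$\exp\begin{pmatrix}0&v^\top\\v&0\end{pmatrix},\qquad v\in\mathbb R^n,$$

form a totally geodesic hyperbolic space of curvature $-1/8$ in the first factor (see Criscitiello and Boumal, 2022). After rescaling, Theorem 4 applies with $14\sqrt8<40$ in place of $14$. The exponent $3/2$ is therefore sharp on positive definite matrices too.

**Remark 2.** The queries in Theorems 2 and 4 are of the kind made by the separating-hyperplane routine of Hu et al. (2023). Started at $x$ with a target on the ray in direction $g$, that routine poses exactly (1) as its first call.

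## 6 Riemannian Linear Optimization over a Loewner Interval

On positive definite matrices, with base point $I$ and without normalizing the direction, problem (1) over an interval reads

$$\max_{L\preceq Z\preceq U}\operatorname{tr}(S\log Z). \tag{4}$$

The interval is gsc-convex. For matrices, $\|\cdot\|$ denotes the operator norm.

We first encode Max-Cut in a quadratic problem. Take a graph on $n$ vertices with adjacency matrix $E$. Let $m^*$ be the least number of edges left uncut by a bipartition. Put $\Delta=24n^3\operatorname{diag}(1,\dots,n)$ and $\eta=1/(50n^4)$, and define

$$A=I+\eta(\Delta+E),\qquad B=I+\eta(\Delta-E),\qquad Q=B^{-1/2}AB^{-1/2}.$$

Since $\|\Delta\pm E\|\le25n^4$, the spectra of $A$ and $B$ lie in $[1/2,3/2]$. The spectrum of $Q$ lies in $[1/3,3]$.

**Lemma 5.** (Proof in Appendix C.1) *For some $\mu\in[8m^*-1,8m^*]$,*

$$q^*:=\max_{-B\preceq W\preceq B}\operatorname{tr}(QW^2)=\tfrac12\big(\operatorname{tr}A^2+\operatorname{tr}B^2-\eta^2\mu\big).$$

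Next we realize this quadratic inside (4). Let $\epsilon=n^{-15}$ and

$$\Lambda=\begin{pmatrix}1&0\\0&\frac12\end{pmatrix},\qquad J=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad S_0=\begin{pmatrix}-1&\frac1{2\ln2}\\\frac1{2\ln2}&-\frac12\end{pmatrix}.$$

Define matrices of order $2n$ by

$$S=S_0\otimes Q,\qquad L=\Lambda\otimes I-\epsilon J\otimes B,\qquad U=I+\epsilon J\otimes B. \tag{5}$$

**Lemma 6.** (Proof in Appendix C.2) *For the data (5) and all sufficiently large $n$, the value of (4) is*

$$\frac{\ln2}{2}\operatorname{tr}Q+c_0\epsilon^2q^*+O(n^6\epsilon^3),\qquad c_0=\frac32+2\ln2-\frac2{\ln2}=0.000904\ldots>0.$$

*The implied constant is absolute.*

**Theorem 5.** (Proof in Appendix C.3) *Given rational symmetric $n\times n$ matrices $S,L,U$, it is NP-hard to approximate the value of (4) within $n^{-39}$, or to find a feasible point that close to optimal. This holds even if $\|S\|\le5$, $L\prec U$ and $\frac13I\preceq L\preceq I\preceq U\preceq2I$.*

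This conflicts with the closed form of Weber and Sra (2022, Theorem 4.1 in the arXiv version). Write $S=O\Gamma O^\top$ with $O$ orthogonal and $\Gamma$ diagonal, and factor $O^\top(U-L)O=\Theta^\top\Theta$. Their proposed maximizer of (4) has the form

$$Z=L+O\,\Theta^\top[\operatorname{sgn}\Gamma]_+\Theta\,O^\top.$$

When $L\prec U$, the rank of $Z-L$ is then the number of positive eigenvalues of $S$. The following example rules out the formula for every choice of $\Theta$.

**Proposition 1.** (Proof in Appendix C.4) *Let*

$$S=\begin{pmatrix}-1&5/7\\5/7&-1/2\end{pmatrix},\qquad L=\Lambda,\qquad U=\Lambda+\delta I.$$

*Then $S$ has a positive eigenvalue, but for all small $\delta>0$ the unique maximizer of (4) is $L$.*

## 7 Conclusion and Perspective

On Hadamard manifolds, linear optimization can be exponentially harder than every convex minimization problem over the same set. The regret bounds of Hu et al. (2023) and the convergence analysis of Riemannian Frank–Wolfe assume an LOO, so they are unaffected. What our results exclude is a general efficient implementation of that oracle. They do not make online learning over these sets hard, since separation-based methods remain available.

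Two questions remain. Theorem 5 concerns a small inverse-polynomial accuracy, and we do not know whether intervals admit a constant-factor approximation. It would also be useful to know the optimal regret when the LOO is guaranteed only to return the value of order $\gamma^{3/2}$ from Theorem 3.

## Appendix A: Omitted Proofs in Section 4

### A.1 Proof of Lemma 1

Fix a convex oracle for $\mathcal K_0$. Let the oracle for $\mathcal K_u$ give the same answer whenever that answer is valid.

Fix the algorithm's random seed and run it on $\mathcal K_0$. This determines at most $N$ queries and an output $z$. Append the query $d(z,\cdot)$. For all but an $(N+1)\delta$ fraction of the $u$, the two oracles agree on all these queries.

For such $u$, the run on $\mathcal K_u$ also outputs $z$, and $d(z,\mathcal K_u)=d(z,\mathcal K_0)$. Hence $z\notin\mathcal K_u\setminus\mathcal K_0$. Averaging over the seed proves the bound for uniformly random $u$, and therefore for some fixed $u$. ∎

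### A.2 Proof of Lemma 2

If $w=0$, both functions vanish near $w$. Otherwise, Hoeffding's inequality gives $\langle w/\|w\|,u\rangle<\rho$ outside the stated fraction of $\mathcal U$.

Fix such a $u$. For $w'$ near $w$, the unit vector $v=w'/\|w'\|$ still satisfies $\langle v,u\rangle<\rho$. Thus $\langle v,\cdot\rangle\le\rho$ on $P_u$, and

$$\operatorname{dist}(w',P_u)\ge(\|w'\|-\rho)_+=\operatorname{dist}(w',P_0).$$

The reverse inequality holds because $P_0\subseteq P_u$. ∎

## Appendix B: Omitted Proofs in Section 5

### B.1 Proof of Theorem 1

The set $k(\mathcal K)$ is convex and lies in the Euclidean ball of radius $\tanh D$. On that ball, hyperbolic lengths are at most $\cosh^2D$ times Euclidean lengths. So $k(\mathcal K)$ contains a Euclidean ball of radius $r'=r/\cosh^2D$.

A Riemannian separating hyperplane in $\mathbb H^n$ is totally geodesic, so it is a Euclidean hyperplane in Klein coordinates. Points outside the open unit ball are separated directly. We therefore have a Euclidean separation oracle for $k(\mathcal K)$.

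With $O(n^2\log(2/(r'\epsilon)))$ calls, the ellipsoid method returns $z\in\mathcal K$ with $k_1(z)\ge\max_{\mathcal K}k_1-\epsilon$ (Bubeck, 2015, Theorem 2.4). If $k_1(z)<0$, replace $z$ by $x$.

Since $k_1=\ell/\zeta(t)$, $\zeta$ is increasing and $\mathrm{OPT}\ge0$, we have $\max_{\mathcal K}k_1\ge\mathrm{OPT}/\zeta(D)$. Finally, concavity of $\tanh$ on $[0,\infty)$ gives

$$\ell(z)\ge\tanh\ell(z)=\tanh(t\cos\theta)\ge\cos\theta\tanh t=k_1(z).\qquad∎$$

### B.2 Proof of Theorem 2

Put $\lambda=\gamma\tanh D$. For $i\in\{0\}\cup\mathcal U$, define

$$\mathcal K_i=\{z\in\mathbb B_x(D):k_1(z)+\operatorname{dist}(k_\perp(z),P_i)\le\lambda\}.$$

These sets are compact, contain $x$, and are convex in Klein coordinates. Also $\mathcal K_0\subseteq\mathcal K_u$.

**Roundness.** Each set contains the part of $\mathbb B_x(D)$ in the cone $k_1+\|k_\perp\|\le0$. This cone has axis $-g$ and half-angle $\pi/4$. Let $p=\mathrm{Exp}_x(-Dg/2)$. Seen from $x$, the ball $\mathbb B_p(D/4)$ has a half-angle whose sine is $\sinh(D/4)/\sinh(D/2)\le1/2$. So the ball lies in every $\mathcal K_i$.

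**Values.** On $\mathcal K_u$ we have $\ell=\zeta(t)k_1\le\zeta(D)\lambda=\gamma D$. Equality holds at the point with $k=\tanh(D)\,(\gamma,\sqrt{1-\gamma^2}\,u)$, which belongs to $\mathcal K_u$. Thus $\mathrm{OPT}/\zeta(D)=\lambda$.

On $\mathcal K_0$, either $\ell\le0$, or $k_1>0$ and

$$\tanh\ell\le\tanh t=\|k\|\le k_1+\|k_\perp\|\le\lambda+\rho.$$

**Hiding.** Let $z$ minimize a gsc-convex function over $\mathcal K_0$, and apply Lemma 2 at $k_\perp(z)$. For all but an $e^{-(n-1)\rho^2/2}$ fraction of the $u$, the sets $\mathcal K_u$ and $\mathcal K_0$ agree near $z$. Then $z$ is a local, and hence global, minimizer over $\mathcal K_u$. Lemma 1 proves the first claim.

**The ratio.** Take $\gamma=\sqrt\epsilon/3$ and $\rho=\epsilon\lambda/2$. Then $b=\lambda+\rho\le\sqrt\epsilon/2$, so

$$\operatorname{artanh}b\le b\Big(1+\frac{b^2}{3(1-b^2)}\Big)\le\lambda\Big(1+\frac\epsilon2\Big)\Big(1+\frac\epsilon9\Big)<(1+\epsilon)\lambda.$$

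Since $\rho^2/2=\epsilon^3\tanh^2(D)/72$, the second claim follows from the first. ∎

### B.3 Proof of Lemma 3

By (2), the Hessian of $\log\cosh t$ has eigenvalue $\cosh^{-2}t\le1$ in the radial direction and is at most $\tanh t\coth t=1$ in the orthogonal directions. The bound extends to $x$ by continuity. Since $\nabla^2\frac12d(y,\cdot)^2\succeq I$, the function $\phi_\tau$ is gsc-concave.

By (3),

$$\frac{t^2}2-\log\cosh t\le\tau\big(\ell(z)-\phi_\tau(z)\big)\le\frac{\zeta(\tau)t^2}2-\log\cosh t.$$

Now use $\zeta(\tau)\le1+\tau^2/3$ and $t^2/2-t^4/12\le\log\cosh t\le t^2/2$. ∎

### B.4 Proof of Theorem 3

Let $z^*$ attain OPT, and put $z'=\mathrm{Exp}_x\big(\frac\tau D\mathrm{Exp}_x^{-1}z^*\big)\in\mathcal K$. Then $d(x,z')\le\tau$ and $\ell(z')\ge\gamma\tau$. Lemma 3 and $\tau^2\le\gamma$ give

$$\max_{\mathcal K}\phi_\tau\ge\gamma\tau-\tau^3/4\ge\tfrac34\gamma\tau.$$

Because $\ell\ge\phi_\tau$, the query $-\phi_\tau$ proves the first claim.

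On $\mathbb B_x(D)$,

$$\|\nabla\phi_\tau(z)\|\le\frac{d(y,z)+\tanh d(x,z)}{\tau}\le G:=\frac{3D}{\tau}.$$

Run $N$ steps of projected gradient descent on $-\phi_\tau$ from $x$, with step size $D/(G\sqrt{\zeta(2D)N})$. The best iterate has error at most $GD\sqrt{\zeta(2D)/N}$ (Zhang and Sra, 2016; this is also Lemma 1 of Hu et al., 2023, with a constant loss and exact projections). For the stated $N$, the error is at most $\gamma\tau/4$. ∎

### B.5 Proof of Lemma 4

The inequality follows from $\sinh t\ge t+t^3/6$ and $\frac12+(\cos\theta-\frac12)_+\ge\cos\theta$.

For convexity, write $F=\frac t2+(X-\frac12\sinh t)_+$, which is continuous. On the open set $\Omega=\{X>\frac12\sinh t\}$, we have $F=X-\frac12(\sinh t-t)$. By equality in (2), the Hessian of $\sinh t-t$ has radial eigenvalue $\sinh t$. Its other eigenvalues equal

$$\frac{(\cosh t-1)\cosh t}{\sinh t}\le\frac{\cosh^2t-1}{\sinh t}=\sinh t.$$

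Hence $\nabla^2F\succeq(X-\frac12\sinh t)I\succ0$ on $\Omega$. Outside $\Omega$, the function $F$ equals the gsc-convex function $t/2$, and $F\ge t/2$ everywhere.

So along any geodesic, $F$ has near each point a convex minorant that touches it at that point. Suppose that $F$ is not convex along some geodesic. After subtracting an affine function, it vanishes at the ends of an interval and has a positive maximum inside. At the leftmost maximizer, the touching convex minorant has a local maximum, so it is locally constant. The maximum is then also attained further left, a contradiction. ∎

### B.6 Proof of Theorem 4

Identify $\mathbb H^n$ with its copy in $\mathcal N$. Set

$$a=5\gamma\le1,\qquad\rho=\sqrt\gamma,\qquad\nu=\sqrt{(1+a)^2+1}\in[\sqrt2,\sqrt5].$$

Take $x=(o,0)$ and $g=((1+a)e_1,-1)/\nu$. Then

$$\nu\,\ell(q,s)=(1+a)\langle e_1,\mathrm{Exp}_o^{-1}q\rangle-s.$$

For $i\in\{0\}\cup\mathcal U$, let $\mathcal K_i$ consist of the points $(q,s)\in\mathbb B_x(D)$ that have a *witness* $h\in\mathbb H^n$ satisfying

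$$k_\perp(h)\in P_i,\qquad s\ge F(h)+2d(q,h). \tag{6}$$

Since $F(h)\ge d(o,h)/2$, witnesses lie in a bounded set, so $\mathcal K_i$ is compact. Move two points along the geodesic joining them, and do the same with their witnesses. The first condition in (6) is preserved because geodesics are straight in Klein coordinates. The second is preserved by Lemma 4 and joint convexity of $d$. Hence $\mathcal K_i$ is gsc-convex. Also $x\in\mathcal K_0\subseteq\mathcal K_u$.

**Roundness.** Let $p=(o,2D/3)$. The ball $\mathbb B_p(D/4)$ lies in $\mathbb B_x(D)$. By Cauchy–Schwarz, its points satisfy

$$2d(q,o)+(2D/3-s)\le\sqrt5D/4<2D/3.$$

So they all have the witness $o$.

**Value on $\mathcal K_u$.** Choose $h$ with $t=2D/\sqrt5$, $\theta=\pi/3$ and $k_\perp(h)$ a positive multiple of $u$. Then $k_\perp(h)\in P_u$ and $F(h)=t/2$. The point $(h,t/2)$ is at distance $D$ from $x$ and has witness $h$. Its value is $at/(2\nu)\ge aD/5=\gamma D$.

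**Value on $\mathcal K_0$.** Let $(q,s)\in\mathcal K_0$ have a witness $h$ with coordinates $t,\theta$. Since $\mathrm{Exp}_o^{-1}$ is $1$-Lipschitz and $1+a\le2$, condition (6) and Lemma 4 give

$$\nu\,\ell(q,s)\le(1+a)t\cos\theta-F(h)\le at\cos\theta-(\cos\theta-\tfrac12)_+t^3/6.$$

There are three cases.

- If $t=0$ or $\cos\theta\le0$, the right side is non-positive.
- If $\cos\theta\ge4/5$, it is at most $\max_{t\ge0}(5\gamma t-t^3/20)=\frac{100}{3\sqrt3}\gamma^{3/2}$.
- If $0<\cos\theta<4/5$, then $\sin\theta>3/5$. The condition $\|k_\perp(h)\|\le\rho$ gives $\tanh t\le\frac53\sqrt\gamma<\frac34$. Since $\operatorname{artanh}$ is convex on $[0,1)$ and $\operatorname{artanh}\frac34<1$, we get $t\le\frac43\tanh t\le\frac{20}9\sqrt\gamma$. The right side is then at most $\frac{100}9\gamma^{3/2}$.

Therefore $\ell\le\frac{100}{3\sqrt6}\gamma^{3/2}<14\gamma^{3/2}$ on $\mathcal K_0$.

**Hiding.** Let $z$ minimize a gsc-convex $f$ over $\mathcal K_0$, and fix a witness $h$ for it. By Lemma 2, $P_u$ and $P_0$ agree near $k_\perp(h)$ for all but an $e^{-(n-1)\gamma/2}$ fraction of the $u$. Fix such a $u$.

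Suppose that some $z'\in\mathcal K_u$, with witness $h'$, has $f(z')<f(z)$. Move a fraction $\alpha>0$ of the way along the geodesics from $z$ to $z'$ and from $h$ to $h'$. This gives $z_\alpha\in\mathcal K_u$ with witness $h_\alpha$ and $f(z_\alpha)<f(z)$. For small $\alpha$, the point $k_\perp(h_\alpha)\in P_u$ is close to $k_\perp(h)$, so it lies in $P_0$. Then $z_\alpha\in\mathcal K_0$, a contradiction.

The family is thus $e^{-(n-1)\gamma/2}$-hidden, and Lemma 1 completes the proof. ∎

## Appendix C: Omitted Proofs in Section 6

### C.1 Proof of Lemma 5

Substitute $W=B^{1/2}YB^{1/2}$, where $-I\preceq Y\preceq I$. Then

$$\operatorname{tr}(QW^2)=\operatorname{tr}(AYBY)=\|A^{1/2}YB^{1/2}\|_F^2.$$

This is convex in $Y$, so its maximum is attained at an extreme point, that is, at a symmetric $Y$ with $Y^2=I$. For such $Y$,

$$2\operatorname{tr}(AYBY)=\operatorname{tr}A^2+\operatorname{tr}B^2-\|AY-YB\|_F^2.$$

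Moreover, $AY-YB=\eta(\Delta Y-Y\Delta)+\eta(EY+YE)$ is the sum of an antisymmetric and a symmetric matrix. The formula for $q^*$ therefore holds with

$$\mu=\min_{Y=Y^\top,\ Y^2=I}\ \|\Delta Y-Y\Delta\|_F^2+\|EY+YE\|_F^2.$$

At a diagonal sign matrix, this objective is eight times the number of uncut edges. So $\mu\le8m^*\le4n^2$.

Now let $Y$ be a minimizer. The diagonal entries of $\Delta$ differ by at least $24n^3$. Hence the off-diagonal part of $Y$ has Frobenius norm at most $\sqrt\mu/(24n^3)\le1/(12n^2)$.

Let $\Sigma$ be a diagonal sign matrix with $\Sigma_{ii}Y_{ii}\ge0$. Since $(1-|Y_{ii}|)^2\le1-Y_{ii}^2=\sum_{j\ne i}Y_{ij}^2$, we obtain

$$\|Y-\Sigma\|_F\le\frac{\sqrt2}{12n^2}\le\frac1{8n^2}.$$

Using $\|E\|\le n$,

$$\sqrt{8m^*}\le\|E\Sigma+\Sigma E\|_F\le\sqrt\mu+\frac1{4n}.$$

Because $\sqrt{8m^*}+\sqrt\mu\le4n$, it follows that $8m^*-\mu\le1$. ∎

### C.2 Proof of Lemma 6

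Put $Z_0=\Lambda\otimes I$ and $\Phi(Z)=\operatorname{tr}(S\log Z)-\operatorname{tr}(S\log Z_0)$. The subtracted term equals $\frac{\ln2}2\operatorname{tr}Q$. All implied constants below are absolute.

**Derivatives.** We differentiate the identity

$$\log Z=\int_0^\infty\big((1+t)^{-1}I-(Z+tI)^{-1}\big)\,dt. \tag{7}$$

The trace norm of $S$ is $O(n)$. So for $Z\succeq I/3$ and $j=1,2,3$,

$$|\Phi^{(j)}(Z)[H_1,\dots,H_j]|\le O(n)\,\|H_1\|\cdots\|H_j\|. \tag{8}$$

Let $\alpha=(1+t)^{-1}$, $\beta=(\frac12+t)^{-1}$ and $R_t=\operatorname{diag}(\alpha,\beta)$, so that $(Z_0+tI)^{-1}=R_t\otimes I$. Using $\alpha\beta=2(\beta-\alpha)$, the integrals over $[0,\infty)$ are

$$\textstyle\int\alpha^2=1,\qquad\int\alpha\beta=2\ln2,\qquad\int\beta^2=2,$$

$$\textstyle\int\alpha^3=\frac12,\qquad\int\alpha^2\beta=4\ln2-2,\qquad\int\alpha\beta^2=4-4\ln2,\qquad\int\beta^3=2.$$

The Euclidean gradient of $\Phi$ at $Z_0$ is therefore

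$$\Big(\int R_tS_0R_t\,dt\Big)\otimes Q=\begin{pmatrix}-Q&Q\\Q&-Q\end{pmatrix}. \tag{9}$$

It is orthogonal to every direction $J\otimes W$. In such a direction, the second-order Taylor term is $\operatorname{tr}(QW^2)$ times

$$-\int\operatorname{tr}(S_0R_tJR_tJR_t)\,dt=\int(\alpha+\beta)\Big(\alpha^2-\frac{\alpha\beta}{\ln2}+\frac{\beta^2}2\Big)dt=c_0.$$

Thus, by (8), whenever $-\epsilon B\preceq W\preceq\epsilon B$,

$$\Phi(Z_0+J\otimes W)=c_0\operatorname{tr}(QW^2)+O(n\epsilon^3). \tag{10}$$

All these points are feasible, so $\max\Phi\ge c_0\epsilon^2q^*-O(n\epsilon^3)$. It remains to show that leaving this face of the interval gains almost nothing.

**Coordinates on the interval.** Every symmetric $Z$ can be written uniquely as

$$Z=Z_0+M\begin{pmatrix}W&V\\V^\top&C\end{pmatrix}M^\top,\qquad M=\begin{pmatrix}I&0\\I&I\end{pmatrix}.$$

The constraint $L\preceq Z\preceq U$ becomes

$$\begin{pmatrix}-\epsilon B&0\\0&0\end{pmatrix}\preceq\begin{pmatrix}W&V\\V^\top&C\end{pmatrix}\preceq\begin{pmatrix}\epsilon B&0\\0&\frac12I\end{pmatrix}.$$

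Write $\omega=\|C\|$. A feasible point has

$$-\epsilon B\preceq W\preceq\epsilon B,\qquad0\preceq C\preceq\tfrac12I,\qquad\|V\|^2\le\|W+\epsilon B\|\,\|C\|\le3\epsilon\omega.$$

By (9), it also satisfies $\Phi'(Z_0)[Z-Z_0]=-\operatorname{tr}(QC)\le-\omega/3$.

**A maximizer is close to $Z_0$.** Let $Z$ be a maximizer and put $Z'=Z_0+\operatorname{diag}(0,C)$. Since $Z'$ is block diagonal and $\omega\le1/2$,

$$\Phi(Z')=-\tfrac12\operatorname{tr}\big(Q\log(I+2C)\big)\le-\tfrac16\log(1+2\omega)\le-\omega/6.$$

We have $\|Z-Z'\|=O(\epsilon+\sqrt{\epsilon\omega})$ and $\Phi(Z)\ge\Phi(Z_0)=0$. So (8) gives $\omega\le O(n)(\epsilon+\sqrt{\epsilon\omega})$. It follows that $\omega=O(n^2\epsilon)$ and $\|Z-Z_0\|=O(n^2\epsilon)$.

**Moving to the face.** Put $Z''=Z_0+J\otimes W$. Then $\|Z-Z''\|=O(\omega+\sqrt{\epsilon\omega})$, and the segment from $Z''$ to $Z$ stays within $O(n^2\epsilon)$ of $Z_0$. Integrate $\Phi'$ along this segment and compare it with $\Phi'(Z_0)$, using (8) with $j=2$. For large $n$,

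$$\begin{aligned}\Phi(Z)-\Phi(Z'')&\le-\frac\omega3+O(n^3\epsilon)(\omega+\sqrt{\epsilon\omega})\\&\le-\frac\omega4+O(n^3\epsilon^{3/2})\sqrt\omega\\&\le O(n^6\epsilon^3).\end{aligned}$$

The last step maximizes a quadratic in $\sqrt\omega$. Applying (10) to $Z''$ gives $\max\Phi\le c_0\epsilon^2q^*+O(n^6\epsilon^3)$. ∎

### C.3 Proof of Theorem 5

Computing $m^*$ is equivalent to Max-Cut and is NP-hard. Adding isolated vertices, we may assume that the number $n$ of vertices exceeds any fixed constant.

Form the matrices (5). Both $L$ and $U$ are rational, and they satisfy the stated bounds because $\|J\otimes B\|\le3$. Also $U-L=M\operatorname{diag}(2\epsilon B,\frac12I)M^\top\succ0$.

We have $\|S\|\le3\|S_0\|<4.6$. Since $B$ is well conditioned, a rational symmetric matrix within $n^{-40}$ of $S$ in operator norm can be computed in polynomial time. Using it in place of $S$ changes the objective by $O(n^{-39})$ on the whole interval.

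By Lemmas 5 and 6, the resulting optimum is

$$\frac{\ln2}2\operatorname{tr}Q+\frac{c_0\epsilon^2}2\big(\operatorname{tr}A^2+\operatorname{tr}B^2\big)-\frac{c_0}{5000}\,n^{-38}\mu+O(n^{-39}).$$

The first two terms can be computed to accuracy $n^{-39}$ in polynomial time. The matrices have order $2n$, and an estimate of the optimum within $(2n)^{-39}$ determines $\mu$ within $O(1/n)$. Since $8m^*-1\le\mu\le8m^*$, this determines $m^*$.

A feasible point of the same accuracy also suffices, because the objective can be evaluated on the interval to accuracy $n^{-39}$ in polynomial time. ∎

### C.4 Proof of Proposition 1

We have $\det S=\frac12-\frac{25}{49}<0$, so $S$ has one positive eigenvalue. By (7) and the integrals in Appendix C.2, the Euclidean gradient of $\operatorname{tr}(S\log Z)$ at $\Lambda$ is

$$\begin{pmatrix}-1&\frac{10}7\ln2\\\frac{10}7\ln2&-1\end{pmatrix}.$$

This matrix is negative definite because $\ln2<0.7$. By continuity, the gradient is negative definite on the whole interval when $\delta$ is small. For any feasible $Z\ne L$, the matrix $Z-L$ is nonzero and positive semidefinite. The objective therefore decreases strictly along the segment from $L$ to $Z$. ∎
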